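# Near-Optimal Schedules for Unrelated Machines: Lower and Upper Bounds on the Number of Preemptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Plotkin, Shmoys & Tardos gave a fast algorithm that finds a preemptive schedule of $N$ jobs on $M$ unrelated machines whose length is within a factor $1+\epsilon$ of optimal. The schedule has $O(MN/\epsilon)$ preemptions. We ask how far this number can be reduced.

For $1/M\le\epsilon\le 1/56$, we construct instances in which every such schedule has at least $M/(120\sqrt\epsilon)$ preemptions. Hence a bound that is nearly linear in $M$ must depend polynomially on $1/\epsilon$. We then show that the dependence can be sublinear: for $0<\epsilon\le 1/2$, every instance has such a schedule with $O(M\epsilon^{-4/5}\log^3(M/\epsilon))$ preemptions. The upper bound is an existence result, obtained from a reversible Markov process on matchings. We do not close the gap between the exponents $1/2$ and $4/5$.

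## 1 Introduction

We study the following scheduling problem, usually denoted $R|pmtn|C_{\max}$. There are $N$ jobs and $M$ machines. Job $j$ needs $p_{ij}>0$ time units if it is processed entirely by machine $i$, and $p_{ij}=\infty$ means that it cannot run there. A *piece* of a schedule is a maximal time interval during which one job runs on one machine. No job and no machine may take part in two pieces at once, and every job must be completed. The number of *preemptions* is the number of pieces minus $N$. A schedule is *$\epsilon$-optimal* if its length is at most $1+\epsilon$ times the minimum.

The standard approach has two stages. A linear program first decides how long each job spends on each machine. This leaves a *timetabling problem*, also known as the preemptive open shop problem [4]:

TIMETABLING: Given a bipartite graph with $n$ vertices and $m$ edges, and a time $t_e>0$ for each edge, run a sequence of matchings so that each edge $e$ runs for exactly $t_e$ time units.

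Here a piece is a maximal interval during which one edge runs. The *load* of a vertex is the total time of its edges, and the minimum length of a timetable equals the maximum load [4].

Lawler & Labetoulle [9] carried out both stages exactly, and obtained an optimal schedule with $O(M^2)$ preemptions. Plotkin, Shmoys & Tardos [11, Theorem 6.3] solved the first stage approximately with their fractional packing algorithm. They observed that the second stage may then be approximate as well. They round the times to a grid and color the resulting multigraph, which gives $O(N/\epsilon)$ matchings and hence $O(MN/\epsilon)$ preemptions. At the other extreme, Correa, Skutella & Verschae [2] showed that forbidding preemption can increase the length by a factor arbitrarily close to 4. Lenstra & Vakhania [10] showed that the problem is $NP$-hard if each job may have only one piece on each machine.

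In this paper we ask how many preemptions the allowance $\epsilon$ in the second stage of [11] can save. Figure 1 summarizes our results. The lower bound holds for every schedule, however it is computed. Its exponent does not match that of the upper bound, and we make no claim about the time needed to find the schedule in the upper bound.

| Source | Range of $\epsilon$ | Preemptions in an $\epsilon$-optimal schedule |
|---|---|---|
| Lawler & Labetoulle [9] | $\epsilon\ge0$ | $O(M^2)$ suffice |
| Plotkin, Shmoys & Tardos [11] | $0<\epsilon\le1$ | $O(MN/\epsilon)$ suffice, for $N\ge M$ |
| Theorem 5.2 | $0<\epsilon\le1/2$ | $O(M\epsilon^{-4/5}\log^3(M/\epsilon))$ suffice |
| Theorem 2.3 | $1/M\le\epsilon\le1/56$ | $\Omega(M\epsilon^{-1/2})$ are needed for some instances |

Figure 1: Bounds on the number of preemptions

Both results have versions for the timetabling problem. Let $L=m/(\epsilon n)$. Up to logarithmic factors, $m+nL^{4/5}$ pieces always suffice for an $\epsilon$-optimal timetable (Theorem 5.1), and there is a two-parameter family of instances that needs $\Omega(nL^{1/2})$ pieces (Theorem 2.2).

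One might expect a linear dependence on $1/\epsilon$ to be the truth. When the time of an edge runs out, the current matching has to be repaired along an alternating path. If only an $\epsilon$ fraction of the vertices are idle, such a path may have length of order $1/\epsilon$. Indeed, $\Theta(1/\epsilon)$ changes per update are needed in the worst case to maintain a near-maximum matching in a changing graph [12]. We know of no earlier bound for our problem that is both nearly linear in $M$ and sublinear in $1/\epsilon$.

Our approach is to let the idle vertices move at random, and to start an edge when idle vertices happen to be near both of its ends. We draw the matchings from a hard-core distribution. The main step is to show that, for almost every matching, the alternating path from a given idle vertex has a noticeable chance of ending long before it reaches length $1/\epsilon$. A reversible process then exploits these rare short paths.

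Hard-core distributions were applied to edge coloring by Kahn [7]; see also Kahn & Kayll [8]. The correlation inequality that we use is due to Heilmann & Lieb [5]. Our exploration of an alternating path follows the path recursion of Godsil [3] and the disagreement paths of van den Berg [13]. The exchange of a path between two matchings is used as by Jerrum & Sinclair [6]. A lower bound of a similar flavor to ours, for reassignments in online load balancing, was given by Bernstein, Holm & Rotenberg [1, Theorem 4].

Section 2 contains the lower bounds. Sections 3 and 4 develop the random process, and Section 5 uses it to construct schedules.

## 2 The Lower Bounds

Fix integers $k\ge2$ and $1\le h\le k$. The bipartite graph $G_{k,h}$ has machines $S$, $A_{i,s}$ and $B_{j,s}$, and jobs $z$, $a_{i,s}$ and $b_{j,s}$, where $1\le i,j\le k$ and $1\le s\le h$. Write $A_{i,0}=S$. The edges are as follows:

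- $a_{i,s}$ is adjacent to $A_{i,s-1}$ and $A_{i,s}$;
- $b_{j,1}$ is adjacent to $B_{j,1}$ and to $A_{1,h},\dots,A_{k,h}$;
- $b_{j,s}$ is adjacent to $B_{j,s-1}$ and $B_{j,s}$, for $s\ge2$;
- $z$ is adjacent to $B_{1,h},\dots,B_{k,h}$.

We call the edge $A_{i,h}b_{j,1}$ the *link* $(i,j)$. The *home* of $a_{i,s}$ is $A_{i,s}$, and the home of $b_{j,s}$ is $B_{j,s}$.

**Lemma 2.1** The graph $G_{k,h}$ has exactly $k^2$ perfect matchings $X_{ij}$, where $X_{ij}$ contains the link $(i,j)$ and no other link. Any two of them place at least $2h$ jobs on different machines.

*Proof:* In a perfect matching, $S$ is matched to some $a_{i,1}$. Then $A_{i,1}$ must be matched to $a_{i,2}$, and so on, until $A_{i,h}$ is matched to some $b_{j,1}$. Likewise, $B_{j,1}$ must be matched to $b_{j,2}$, and so on, until $B_{j,h}$ is matched to $z$. By induction on $s$, all the remaining $a$-jobs, and then all the remaining $b$-jobs, are at home. Each pair $(i,j)$ gives a perfect matching in this way. Changing $i$ moves $2h$ of the $a$-jobs, and changing $j$ moves $2h$ of the $b$-jobs. ∎

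**Prescribed Times.** We first consider the timetabling problem.

**Theorem 2.2** Let $k\ge2$, $1\le h\le k$ and $\epsilon=1/(4kh)$. There is a timetabling instance with $n=4kh+2$ vertices and $m=k^2+4kh$ edges in which every $\epsilon$-optimal timetable has at least $hk^2/2=\Omega\big(n\sqrt{m/(\epsilon n)}\big)$ pieces.

*Proof:* Let $t$ be the average of the incidence vectors of the matchings $X_{ij}$, so that every load is 1. In an $\epsilon$-optimal timetable, each of the $2kh+1$ jobs is idle for exactly $\epsilon$ time units during $[0,1+\epsilon]$. Hence a perfect matching is running for at least $1-2kh\epsilon=1/2$ time units.

Each link has time $k^{-2}$, so at least $k^2/2$ different perfect matchings occur. Choose one moment for each of them. By Lemma 2.1, at least $2h$ pieces begin between any two consecutive chosen moments. This gives at least $2h(k^2/2-1)\ge hk^2/2$ pieces. Finally, $n=\Theta(kh)$ and $m/(\epsilon n)=\Theta(k^2)$. ∎

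**Unrelated Machines.** In the scheduling problem the times are not prescribed, and a schedule could avoid most of the links. We use unequal speeds to prevent this.

**Theorem 2.3** For $1/M\le\epsilon\le1/56$, there is an instance of $R|pmtn|C_{\max}$ with $M$ machines and $M$ jobs in which every $\epsilon$-optimal schedule has at least $M/(120\sqrt\epsilon)$ preemptions.

*Proof:* Let $k=\lfloor(14\epsilon)^{-1/2}\rfloor\ge2$. In $G_{k,k}$, replace each link $(i,j)$ by a path $A_{i,k},c_{ij},C_{ij},b_{j,1}$, where $c_{ij}$ is a new job and $C_{ij}$ is a new machine. There are now $3k^2+1$ jobs and equally many machines. The perfect matchings correspond to those of $G_{k,k}$, and we keep their names. Thus $c_{ij}$ is matched to $A_{i,k}$ in $X_{ij}$, and to $C_{ij}$ in all the others.

Job $c_{ij}$ needs $1+k^{-2}$ time units on $C_{ij}$, and half as much on $A_{i,k}$. Every other job needs one time unit on each adjacent machine. All remaining processing times are infinite. Running each $X_{ij}$ for $k^{-2}$ time units completes all the jobs, so the minimum length is 1.

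Consider a schedule within $[0,1+\epsilon]$, and let $y_{ij}$ be the time that $c_{ij}$ spends on $A_{i,k}$. This job runs for $1+k^{-2}-y_{ij}$ time units in total, and therefore

$$y_{ij}\ge k^{-2}-\epsilon. \tag{1}$$

The $k^2+1$ machines $S$ and $A_{i,s}$ spend $k^2$ time units on the $a$-jobs, and therefore

$$\sum_{i,j}y_{ij}\le 1+(k^2+1)\epsilon. \tag{2}$$

The total idle time of the jobs is $(3k^2+1)\epsilon+\sum y_{ij}-1$, which is at most $5k^2\epsilon$ by (2). Hence a perfect matching is running for at least $1+\epsilon-5k^2\epsilon$ time units.

Let $J$ be the set of pairs $(i,j)$ for which $X_{ij}$ runs for a positive time. Since $X_{ij}$ runs for at most $y_{ij}$ time units, (1) and (2) give

$$1+\epsilon-5k^2\epsilon\le\sum_{(i,j)\in J}y_{ij}\le1+(k^2+1)\epsilon-(k^2-|J|)(k^{-2}-\epsilon)\le\frac{|J|}{k^2}+(2k^2+1)\epsilon.$$

Thus $|J|\ge k^2(1-7k^2\epsilon)\ge k^2/2$. As in Theorem 2.2, at least $k^3/2$ pieces begin after a moment at which every job is running. None of them is the first piece of its job, so there are at least $k^3/2$ preemptions.

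We have $3k^2+1\le4k^2\le M$. Take $\lfloor M/(3k^2+1)\rfloor\ge M/(8k^2)$ disjoint copies of this instance, and give each remaining machine a private job of length 1. Every $\epsilon$-optimal schedule then has at least $Mk/16$ preemptions. Since $k\ge(14\epsilon)^{-1/2}/2$, this is at least $M/(120\sqrt\epsilon)$. ∎

## 3 Short Alternating Paths

Throughout this section and the next, $G=(V,E)$ is a bipartite graph with $n$ vertices and $m$ edges, and $0<\eta<1$. We are given weights $w_e>0$, $e\in E$, such that

$$w_v:=1-\sum_{e\ni v}w_e\ge\eta\quad\text{for each }v\in V.$$

An *item* is an edge or a vertex, and $\nu=m+n$ is the number of items. A matching *uses* an edge if it contains that edge, and uses a vertex if it leaves that vertex exposed. We regard the symmetric difference $X\triangle Y$ of two matchings as a spanning subgraph. Its components are even cycles and paths, where a path may be a single vertex.

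Set $\ell=\lceil\log_2(2^{16}\nu/\eta^2)\rceil$. Let $r\ge\ell$ be an integer, to be chosen in Section 4, and set

$$\tau=\min\left\{\frac14,\ \frac{\eta^2r^2}{128\ell}\right\}.$$

Note that $\tau\ge\eta^2/128$.

**The Hard-Core Distribution.** There exist numbers $\lambda_e>0$ such that, under the distribution $\pi(X)\propto\prod_{e\in X}\lambda_e$ on the matchings of $G$, each item $a$ is used with probability $w_a$. To see this, note that $(w_e)$ lies in the interior of the matching polytope. Hence the function

$$\ln\sum_X\exp\Big(\sum_{e\in X}\theta_e\Big)-\sum_e\theta_ew_e$$

tends to infinity with $\|\theta\|$, and so attains a minimum. Its gradient vanishes there, and we may take $\lambda_e=e^{\theta_e}$.

For an induced subgraph $H$, let $Z(H)$ be the sum of $\prod_{e\in X}\lambda_e$ over the matchings of $H$, and let $\pi_H$ be the corresponding distribution. We shall repeatedly use the following consequence of the product form. If we condition $\pi_H$ on some edges being present and some vertices being exposed, then the rest of the matching has distribution $\pi_{H'}$, where $H'$ is obtained by deleting all the vertices involved.

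The first lemma is due to Heilmann & Lieb [5], and we include its short proof.

**Lemma 3.1** For each edge $e=uv$, the probability under $\pi$ that both $u$ and $v$ are exposed is at least $w_uw_v$. Consequently, $\lambda_e\le w_e/\eta^2$.

*Proof:* Suppose that $X$ exposes $u$ and $Y$ exposes $v$. Let $C$ be the component of $X\triangle Y$ that contains $v$. This is a path that starts at $v$ and enters each vertex on the side of $u$ by an edge of $X$. It therefore avoids $u$, and $X\triangle C$ exposes both $u$ and $v$. The map $(X,Y)\mapsto(X\triangle C,Y\triangle C)$ is injective and preserves $\pi(X)\pi(Y)$, which proves the first claim. The probability in question equals $w_e/\lambda_e$, which gives the second. ∎

**Paths from One Vertex.** Let $H$ be an induced subgraph of $G$, and let $X$ be a matching of $H$ that exposes a vertex $u$. Draw $Y$ from $\pi_H$. We say that $X$ is *$(H,u)$-exceptional* if the probability that the component of $X\triangle Y$ containing $u$ has fewer than $2r$ edges is less than $\tau$.

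**Lemma 3.2** If $X$ is drawn from $\pi_H$, conditioned on exposing $u$, then $X$ is $(H,u)$-exceptional with probability at most $8\cdot2^{-\ell}$.

*Proof:* Draw $Y$ independently from $\pi_H$. The component containing $u$ is a path $u=v_0,v_1,\dots,v_T$, which we reveal one vertex at a time. At $v_t$ we consult $Y$ if $t$ is even, and $X$ if $t$ is odd.

Let $H_t=H-\{v_0,\dots,v_{t-1}\}$. Given $v_0,\dots,v_t$, the unrevealed part of the matching that we consult has distribution $\pi_{H_t}$. Hence the path stops at $v_t$ with conditional probability

$$s_t=Z(H_{t+1})/Z(H_t).$$

If it continues along $e=v_tv_{t+1}$, then the conditional probability of that step is

$$q_t=\lambda_eZ(H_{t+2})/Z(H_t)=\lambda_es_ts_{t+1}. \tag{3}$$

Call the step *rare* if $q_t<w_e/16$. The edge weights at $v_t$ sum to at most 1, so the conditional probability of taking a rare step is at most $1/16$. For a step that is not rare, (3) and Lemma 3.1 give

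$$s_ts_{t+1}\ge\eta^2/16. \tag{4}$$

We consider two unlikely events.

- Let $B_1$ be the event that $T\ge2r$ and $\sum_{t<2r}s_t>\ell$. Since $(1-s)e^s\le1$, the sequence $\mathbf 1[T\ge t]\exp(\sum_{j<t}s_j)$ is a supermartingale. Hence $\Pr(B_1)\le e^{-\ell}$.
- Let $B_2$ be the event that $T\ge2r$ and at least $r/2$ of the steps $t=0,2,\dots,2r-2$ are rare. By a union bound, $\Pr(B_2)\le2^r16^{-r/2}=2^{-r}$.

Suppose that $T\ge2r$ and that neither event occurs. Then (4) and the Cauchy–Schwarz inequality imply that

$$\ell\sum_{j<r}s_{2j}\ge\sum_{j<r}s_{2j}\sum_{j<r}s_{2j+1}\ge\Big(\sum_{j<r}\sqrt{s_{2j}s_{2j+1}}\Big)^2\ge\frac{\eta^2r^2}{64}. \tag{5}$$

By Markov's inequality, $\Pr(B_1\cup B_2\mid X)\le1/4$ except with probability at most $8\cdot2^{-\ell}$. Fix an $X$ that satisfies this inequality. We show that it is not exceptional.

If $\Pr(T<2r\mid X)\ge1/4$, there is nothing to prove. Otherwise, with conditional probability at least $1/2$, we have both $T\ge2r$ and (5). Since $Y$ is independent of $X$, conditioning on all of $X$ does not change the stopping probabilities at even times. Therefore

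$$\Pr(T<2r\mid X)\ge\sum_{j<r}\mathbf E\big[s_{2j}\mathbf 1[T\ge2j]\ \big|\ X\big]\ge\frac{\eta^2r^2}{128\ell}\ge\tau.\quad∎$$

**Releasing an Item.** Suppose that $X$ uses an item $a$. A matching $Y$ *releases* $a$ from $X$ if $Y$ does not use $a$, and the component of $X\triangle Y$ containing $a$ has at most $4r$ edges. Let $p_a(X)$ be the probability of this event when $Y$ is drawn from $\pi$. We say that $X$ is *stuck on $a$* if $p_a(X)<\tau^2/2$. An item is *light* if $w_a\le\tau/4$, and *heavy* otherwise.

**Lemma 3.3** Let $a$ be a light item. If $X$ is drawn from $\pi$, conditioned on using $a$, then $X$ is stuck on $a$ with probability at most $1/(8\nu)$.

*Proof:* First let $a$ be a vertex. If $X$ is not $(G,a)$-exceptional, then $p_a(X)\ge\tau-w_a\ge\tau^2/2$. The claim follows from Lemma 3.2.

Now let $a=uv$ be an edge. The matching $X^\circ=X-a$ has distribution $\pi$ conditioned on exposing both $u$ and $v$. By Lemma 3.1, the probability that $v$ is exposed, given that $u$ is, is at least $\eta$. Hence, by Lemma 3.2,

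$$\Pr\big(X^\circ\text{ is }(G,u)\text{-exceptional}\big)\le8\cdot2^{-\ell}/\eta. \tag{6}$$

Draw $Y$ independently from $\pi$, and let $P$ be the component of $X^\circ\triangle Y$ containing $u$. Suppose that $v\notin P$, and let $H=G-V(P)$. Given $P$, the restrictions of $X^\circ$ and $Y$ to $H$ are independent. The first has distribution $\pi_H$ conditioned on exposing $v$, and the second has distribution $\pi_H$.

Let $B$ be the event that $v\notin P$ and that the restriction of $X^\circ$ is $(H,v)$-exceptional. Lemma 3.2 gives $\Pr(B)\le8\cdot2^{-\ell}$, and so

$$\Pr\big(\Pr(B\mid X)>\tau/4\big)\le32\cdot2^{-\ell}/\tau. \tag{7}$$

The right-hand sides of (6) and (7) sum to at most $4104\cdot2^{-\ell}/\eta^2\le1/(8\nu)$. It remains to show that $X$ is not stuck if it avoids both events.

Fix such an $X$. With probability at least $\tau-w_a-\tau/4\ge\tau/2$, the path $P$ has fewer than $2r$ edges, $P$ is not the single edge $a$, and $B$ does not occur. Condition on any such $P$. Then $a\notin Y$, and there are two cases.

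- If $v\in P$, then $P$ ends at $v$, because $X^\circ$ exposes $v$. The component of $X\triangle Y$ containing $a$ is then the cycle $P+a$, and $Y$ releases $a$.
- If $v\notin P$, then with probability at least $\tau$ the component $P'$ of $X^\circ\triangle Y$ containing $v$ has fewer than $2r$ edges. The component of $X\triangle Y$ containing $a$ is then the path $P+a+P'$, and again $Y$ releases $a$.

Hence $p_a(X)\ge\tau^2/2$. ∎

## 4 The Random Process

In this section we construct a sequence of matchings that has few pieces, and that uses no item for more than five times its weight.

For a light item $a$, let $\mathcal S_a$ be the set of matchings that use $a$ and are not stuck on it. For a heavy item, let $\mathcal S_a$ be the set of all matchings that use $a$.

Let $a$ be light, and let $X\in\mathcal S_a$. An *$a$-move* from $X$ draws $Y$ from $\pi$, conditioned on releasing $a$ from $X$. It then replaces $X$ by $X\triangle C$, where $C$ is the component of $X\triangle Y$ containing $a$. Let $\phi_a(X,X')$ be $\pi(X)$ times the probability that this move leads to $X'$, and set $\phi_a(X,X')=0$ for $X\notin\mathcal S_a$. The following lemma shows that the results of these moves are well spread.

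**Lemma 4.1** For each light item $a$ and each matching $X'$,

$$\sum_X\phi_a(X,X')\le\frac{2w_a}{\tau^2}\,\pi(X').$$

*Proof:* The left-hand side is the sum of $\pi(X)\pi(Y)/p_a(X)$ over the pairs $(X,Y)$ that lead to $X'$. For such a pair, let $Y'=Y\triangle C$. Then $Y'$ uses $a$, and $\pi(X)\pi(Y)=\pi(X')\pi(Y')$. Moreover, $Y'$ determines the pair, since $C$ is the component of $X'\triangle Y'$ containing $a$. The claim follows from $p_a(X)\ge\tau^2/2$. ∎

**The Process.** Let $\beta=\ln(8\nu)$, and define the symmetric function

$$c(X,X')=\sum_{a\text{ light}}\frac{3\beta}{w_a}\big(\phi_a(X,X')+\phi_a(X',X)\big)+\frac{6\beta}{\tau^2}\pi(X)\pi(X').$$

Let $(X_t)_{0\le t\le1}$ be the continuous-time Markov chain that starts in distribution $\pi$ and jumps from $X$ to $X'\ne X$ at rate $c(X,X')/\pi(X)$. This chain is reversible with respect to $\pi$, and so each $X_t$ has distribution $\pi$. It makes $a$-moves and their reversals, and occasionally it draws a fresh matching. Its Dirichlet form is

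$$\mathcal E(g)=\sum_{a\text{ light}}\frac{3\beta}{w_a}\sum_{X,X'}\phi_a(X,X')\big(g(X)-g(X')\big)^2+\frac{6\beta}{\tau^2}\operatorname{Var}_\pi(g).$$

We shall use the following standard inequality for stationary reversible chains on a finite set (see, e.g., [14]). For any real function $U$ on the states,

$$\mathbf E\exp\Big(\int_0^1U(X_t)\,dt\Big)\le\exp\Big(\max_{g:\ \mathbf E_\pi g^2=1}\big\{\mathbf E_\pi[Ug^2]-\mathcal E(g)\big\}\Big). \tag{8}$$

Indeed, if $\mathcal L$ is the generator, then the left-hand side equals $\langle1,e^{\mathcal L+U}1\rangle_\pi$ by the Feynman–Kac formula. The maximum on the right is the largest eigenvalue of the self-adjoint operator $\mathcal L+U$.

**Lemma 4.2** For each item $a$, the probability that the process spends more than $4w_a$ time units in $\mathcal S_a$ is at most $1/(8\nu)$.

*Proof:* Let $U$ equal $\beta/w_a$ on $\mathcal S_a$, and 0 elsewhere. Consider a function $g$ with $\mathbf E_\pi g^2=1$. Its mean $\bar g$ satisfies $\bar g^2\le1$.

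Suppose first that $a$ is light. For all $X$ and $X'$,

$$g(X)^2\le3\big(g(X)-g(X')\big)^2+3\big(g(X')-\bar g\big)^2+3\bar g^2.$$

Multiply by $\beta\phi_a(X,X')/w_a$, and sum over $X$ and $X'$. By Lemma 4.1,

$$\mathbf E_\pi[Ug^2]\le\frac{3\beta}{w_a}\sum_{X,X'}\phi_a(X,X')\big(g(X)-g(X')\big)^2+\frac{6\beta}{\tau^2}\operatorname{Var}_\pi(g)+3\beta\le\mathcal E(g)+3\beta.$$

If $a$ is heavy, we use $g^2\le2(g-\bar g)^2+2\bar g^2$ instead. Since $w_a>\tau/4$ and $\tau\le1/4$, this gives

$$\mathbf E_\pi[Ug^2]\le\frac{8\beta}{\tau}\operatorname{Var}_\pi(g)+2\beta\le\mathcal E(g)+3\beta.$$

In both cases, (8) and Markov's inequality bound the probability by $e^{3\beta-4\beta}=1/(8\nu)$. ∎

**Theorem 4.3** There is a finite sequence of matchings of $G$, of total duration 1, that uses each item $a$ for at most $5w_a$ time units and has

$$O\Big(\big(\nu+n^{1/5}\nu^{4/5}\eta^{-4/5}\big)\,\ell^2\Big)$$

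pieces.

*Proof:* By Lemma 3.3, the expected time that the process is stuck on a light item $a$ is at most $w_a/(8\nu)$. This time therefore exceeds $w_a$ with probability at most $1/(8\nu)$. Combining this with Lemma 4.2, we see that with probability at least $3/4$, every item $a$ is used for at most $5w_a$ time units.

The expected number of edge insertions and deletions is $\sum_{X,X'}c(X,X')\,|X\triangle X'|$. Each $\phi_a$ has total mass at most $w_a$, an $a$-move changes at most $4r$ edges, and any jump changes at most $n$ edges. Hence this expectation is at most

$$24\beta r\nu+\frac{6\beta n}{\tau^2}=O\Big(\ell r\nu+\frac{\ell^3n}{\eta^4r^4}\Big). \tag{9}$$

With probability at least $1/2$, the number of changes is at most twice its expectation. Thus some trajectory satisfies both requirements. Its number of pieces exceeds its number of changes by at most $n/2$. Substituting

$$r=\big\lceil\ell\,\big(1+(n/\nu)^{1/5}\eta^{-4/5}\big)\big\rceil$$

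into (9) gives the stated bound. ∎

## 5 Applications

**Timetabling.** Theorem 4.3 may overuse an edge by a factor of 5. We therefore apply it to only a fraction of the remaining time, and repeat. Since vertices are items, the theorem also limits idle time, and so almost no length is lost.

**Theorem 5.1** Let $0<\epsilon\le1/2$. Every timetabling instance with $n$ vertices, $m\ge1$ edges and no isolated vertex has an $\epsilon$-optimal timetable with

$$O\Big(\Big(m+n\Big(\frac m{\epsilon n}\Big)^{4/5}\Big)\log^3\frac m\epsilon\Big)$$

pieces.

*Proof:* Let $T_0$ be the maximum load, and set $\eta=\epsilon/20$. We proceed in phases. At the start of phase $i$, let $t_e$ be the remaining time of edge $e$, and let $d_v$ be the remaining load of vertex $v$. We maintain a bound $T_i$ such that $d_v\le T_i$ for every $v$.

Delete the finished edges, and set $w_e=(1-\eta)t_e/T_i$. Then $w_v\ge\eta$ for every $v$. Run the sequence given by Theorem 4.3, rescaled to duration

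$$D_i=\frac{T_i}{5(1-\eta)}.$$

Edge $e$ runs for at most $5w_eD_i=t_e$ time units. Vertex $v$ is idle for at most $5w_vD_i=5D_i-d_v$ time units. Its remaining load after the phase is therefore at most

$$d_v-D_i+(5D_i-d_v)=4D_i.$$

Hence we may take $T_{i+1}=4T_i/(5(1-\eta))\le0.9\,T_i$. The total duration of the phases is at most

$$\sum_{i\ge0}D_i=\frac{T_0}{1-5\eta}\le(1+\epsilon/2)T_0.$$

After $O(\log(1/\epsilon))$ phases we have $T_i\le\epsilon T_0/4$, and we finish greedily. Whenever both ends of an unfinished edge are idle, we start that edge and run it to completion. Until an edge starts, one of its ends is always busy. This last part therefore takes at most $2T_i\le\epsilon T_0/2$ time units, and it adds at most $m$ pieces.

In each phase, $\nu\le3m$ and $\ell=O(\log(m/\epsilon))$. The bound on the number of pieces now follows from Theorem 4.3. ∎

**Preemptive scheduling of unrelated machines.** To obtain a bound that is independent of $N$, we first make the assignment sparse, as in [9].

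**Theorem 5.2** For $0<\epsilon\le1/2$, every feasible instance of $R|pmtn|C_{\max}$ with $M$ machines has an $\epsilon$-optimal schedule with $O(M\epsilon^{-4/5}\log^3(M/\epsilon))$ preemptions.

*Proof:* Introduce a variable $t_{ij}\ge0$ for each pair with $p_{ij}<\infty$, and minimize $T$ subject to

$$\sum_jt_{ij}\le T\quad\text{for each }i,\qquad\sum_it_{ij}\le T\quad\text{and}\quad\sum_i\frac{t_{ij}}{p_{ij}}=1\quad\text{for each }j.$$

Every schedule gives a feasible solution, so the optimal value is at most the minimum schedule length.

Take an optimal vertex. Since $\sum_{i,j}t_{ij}\le MT$, at most $M$ of the job inequalities are tight. Thus at most $N+2M$ of the displayed constraints are tight, and at most $N+2M$ of the $t_{ij}$ are positive. Every job has at least one positive variable. Hence at most $2M$ jobs use more than one machine, and together they have at most $4M$ positive variables.

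For each machine, merge the jobs that use only that machine into a single job, whose load is at most $T$. After deleting unused machines, we have a timetabling instance with $n\le4M$, $m\le5M$ and maximum load at most $T$. Theorem 5.1 gives a timetable of length at most $(1+\epsilon)T$ with $O(M\epsilon^{-4/5}\log^3(M/\epsilon))$ pieces.

Finally, run the constituents of each merged job one after another in the time allotted to it. This adds at most $N$ pieces. The number of preemptions is therefore at most the number of pieces in the timetable. ∎

The exponent $4/5$ comes from balancing the two terms of (9), and hence from the bound in Lemma 3.2, which is quadratic in $\eta r$. We have not been able to improve this exponent or the exponent $1/2$ of Theorem 2.3, and we leave the exact dependence on $\epsilon$ as an open problem.
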